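# How Slowly May the Finite-Difference Radius Decay? A Sharp Threshold for Pretrained-Model-Aided Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** AugFL (Yue et al., 2025) is an inexact ADMM method for federated meta-learning with a pretrained model. It replaces Hessian-vector products by central differences with non-increasing radii $\delta_t$, and its convergence theorem assumes $\sum_t\delta_t<\infty$. We determine exactly how far this assumption can be relaxed. With Lipschitz Hessians the estimator has error of order $\delta_t$, which suggests the condition $\sum_t\delta_t^2<\infty$. We prove that all limit points are guaranteed to be stationary if and only if $\sum_t\delta_t^4<\infty$, and that no finite-difference formula does better. More generally, for a formula of order $p$ and losses with Lipschitz derivatives up to order $k$, the exact condition is $\sum_t\delta_t^{2\min\{p,k\}}<\infty$. For every schedule that violates it, we construct a three-client instance on which the iterates stay bounded and accumulate at a non-stationary point, from an open set of initializations. We also show that AugFL keeps its $\mathcal O(1/\epsilon^2)$ round complexity if and only if $\delta_t=\mathcal O(t^{-1/2})$.

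## I. Introduction

Federated meta-learning trains a shared initialization that each client personalizes by a gradient step [3], [5]. The gradient of its objective contains a Hessian-vector product, which is often replaced by a difference of gradients. AugFL [1], [2] combines this estimator with a linearized ADMM, so that a regularizer built from a private pretrained model stays on the server.

The convergence theorem of Yue et al. [1, Theorem 1] states that the limit points of AugFL are stationary, and that an $\epsilon$-stationary point is found in $\mathcal O(1/\epsilon^2)$ rounds. It requires the difference radii $\delta_t$ to be non-increasing and summable. Small radii magnify rounding errors, however, and the schedule $\delta_t=1/(10t+100)$ in the experiments of [1] is itself not summable. This raises the question: *how slowly may the radius decay before the guarantees fail?*

A natural approach is to treat the estimator as an inexact gradient. With Lipschitz Hessians its error is $\mathcal O(\delta_t)$, and this order is attained. The usual descent argument tolerates square-summable errors, and so it gives the condition $\sum_t\delta_t^2<\infty$.

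That condition is not the right one. Up to a remainder of order $\delta_t^2$, the error is the gradient of a small function, and can be absorbed into the objective. Only the remainder can push the iterates uphill indefinitely. The harder task is to show that it does so whenever $\sum_t\delta_t^4=\infty$. We cannot choose the errors round by round, because the algorithm generates them from fixed losses. We therefore build losses on which the remainder turns a rotor, the rotor advances a counter, and the counter slowly tilts a double well back and forth.

Our contributions are as follows.

- We prove convergence under $\sum_t\delta_t^{2\min\{p,k\}}<\infty$, where $p$ is the order of the difference formula and $k$ is the smoothness of the losses. In the setting of [1], the exponent improves from $1$ to $4$.
- We prove that this condition is necessary, for every formula, every $k\ge2$ and every monotone schedule. The counterexample uses the Euclidean knowledge-transfer regularizer with any weight, and allows arbitrarily large ADMM penalties. Its dimension is $\mathcal O(k)$, which is the best possible order.
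- We find the separate threshold $\delta_t=\mathcal O(t^{-1/2})$ for the $\mathcal O(1/\epsilon^2)$ round complexity.

Section II discusses earlier work and Section III describes the setting. Section IV presents the thresholds, Section V constructs the counterexample, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

**Hessian-free meta-learning.** The central-difference estimator appears in DARTS [6]. Fallah et al. [4], [5] analyze it for MAML and Per-FedAvg through the $\mathcal O(\delta)$ error bound that is also used in [1], [2]. Chayti and Jaggi [7] give guarantees in terms of estimator bias for a bilevel variant, and [8] studies truncation and rounding errors of difference surrogates in bilevel optimization. Beikmohammadi et al. [9] exhibit non-stationary fixed points when the Hessian term is dropped altogether. We know of no earlier necessary and sufficient condition on a vanishing radius.

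Viewing a difference estimator as the gradient of another function is familiar from zeroth-order optimization [10]. There the direction is random and independent of the iterate, whereas here it is a function of the iterate.

**Gradient methods with errors.** Sufficient conditions on general errors are given in [11], [12]. For diminishing steps and vanishing bias, bounded iterates approach the chain-recurrent set of the gradient flow. This set equals the stationary set when the critical values have measure zero [13], [14]. In general it can be larger [15], because a finitely smooth function can be non-constant on a connected set of critical points, as Whitney showed [16].

Our counter is read by a function of Whitney's type. Chain recurrence, however, allows freely chosen perturbations and says nothing about the errors that a given algorithm makes. The pathological subgradient trajectories of [17] rely on nonsmooth objectives.

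**ADMM and optimistic methods.** Eliminating the dual variables turns AugFL into a forward-reflected iteration of the kind studied by Popov [18] and by Malitsky and Tam [19]. We use two standard tools for such iterations: an auxiliary sequence, and a Lyapunov term for the previous step.

## III. Finite-Difference Federated Meta-Learning

### A. Problem Formulation

Client $i$ has a weight $w_i>0$, a support loss $f_i$ and a query loss $q_i$ on $\mathbb R^n$. Given $\alpha>0$ and $\lambda\ge0$, the objective of [1] is

$$F(\theta)=\sum_i w_iF_i(\theta)+\lambda R(\theta),\qquad F_i(\theta)=q_i(\theta-\alpha\nabla f_i(\theta)).$$

The regularizer $R$ transfers knowledge from a pretrained model $\theta_p$; the basic example is $R(\theta)=\|\theta-\theta_p\|^2$. With $r_i(\theta)=\nabla q_i(\theta-\alpha\nabla f_i(\theta))$, we have $\nabla F_i=r_i-\alpha\nabla^2f_i\,r_i$.

### B. AugFL with a General Stencil

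**Definition 1 (Stencil and schedule).** A *stencil* is a finite family of distinct real nodes $a_l$ and nonzero coefficients $c_l$ with $\sum_lc_l=0$ and $\sum_lc_la_l=1$. Its *order* is the least $p\ge1$ with $\sum_lc_la_l^{p+1}\ne0$. A *schedule* is a positive non-increasing sequence $\delta_t\to0$.

The order is finite by the Vandermonde determinant. The estimated meta-gradient is

$$V_{i,\delta}(\theta)=r_i(\theta)-\frac\alpha\delta\sum_lc_l\nabla f_i\big(\theta+a_l\delta\,r_i(\theta)\big).$$

The central difference of [1] has nodes $\pm1$, coefficients $\pm\frac12$ and order $2$. The one-sided difference has order $1$.

Given penalties $\rho_i>0$ with sum $\rho$, and initial values $\theta^0$ and $y_i^{-1}$, AugFL computes

$$\theta_i^t=\theta^t-\frac{y_i^{t-1}+w_iV_{i,\delta_t}(\theta^t)}{\rho_i},\qquad y_i^t=y_i^{t-1}+\rho_i(\theta_i^t-\theta^t),$$

$$\theta^{t+1}=\frac1\rho\Big(\sum_i(y_i^t+\rho_i\theta_i^t)-\lambda\nabla R(\theta^t)\Big).$$

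The first two equations give $y_i^t=-w_iV_{i,\delta_t}(\theta^t)$. Put $V^t=\sum_iw_iV_{i,\delta_t}(\theta^t)$ and $V^{-1}=-\sum_iy_i^{-1}$. Then

$$\theta^{t+1}=\theta^t-\frac1\rho\big(2V^t-V^{t-1}+\lambda\nabla R(\theta^t)\big).\tag{1}$$

## IV. Performance Analysis

### A. Convergence Properties

Fix $k\ge2$ and a stencil of order $p$. Write $m=\min\{p,k\}$ and $\Lambda=\sum_l|c_la_l|$.

**Assumption 1 (Objective).** $F$ is bounded below and $\nabla R$ is $\mu_r$-Lipschitz.

**Assumption 2 (Smoothness).** The losses $f_i,q_i$ are $C^k$. Their gradients are bounded by $\beta_i$ and $\mu_i$-Lipschitz, their Hessians are $\zeta_i$-Lipschitz, and their derivatives of orders $3,\dots,k$ are Lipschitz.

**Assumption 3 (Penalties).** We have $\bar\rho:=\rho-(3\nu+\lambda\mu_r)/2>0$, where $\nu=\sum_iw_i\nu_i$ and

$$\nu_i=(1+\alpha\Lambda\mu_i)(1+\alpha\mu_i)\mu_i+\alpha\Lambda\beta_i\zeta_i.$$

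For $k=2$, Assumptions 1 and 2 are Assumptions 1–3 of [1], applied to both the support and the query sets. For the central difference and $\alpha\le1$, the penalty conditions of [1] give $\rho>\max\{8\nu,\lambda\mu_r\}$, which implies Assumption 3.

Set $V_{i,0}=\nabla F_i$ and $\Phi_{i,0}=F_i$. For $\delta>0$, define the modified objective

$$\Phi_{i,\delta}(\theta)=F_i(\theta)-\alpha\Big[\frac1\delta\sum_lc_lf_i\big(\theta+a_l\delta r_i(\theta)\big)-\langle\nabla f_i(\theta),r_i(\theta)\rangle\Big].$$

**Lemma 1.** Under Assumption 2, there is a constant $C$ such that, for all $\delta\ge\delta'\ge0$ and uniformly in $\theta$:

- (a) $V_{i,\delta}$ is $\nu_i$-Lipschitz and $\|V_{i,\delta}-V_{i,\delta'}\|\le C(\delta-\delta')$;
- (b) $\|V_{i,\delta}-\nabla\Phi_{i,\delta}\|\le C\delta^m$;
- (c) $|\Phi_{i,\delta}-\Phi_{i,\delta'}|\le C(\delta^m-(\delta')^m)$.

**Theorem 1 (Convergence).** Under Assumptions 1–3, the following hold for every schedule and initialization.

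(i) If $\sum_t\delta_t^{2m}<\infty$, then $\nabla F(\theta^t)\to0$ and $F(\theta^t)$ converges.

(ii) There is a constant $C$ such that, for all $T\ge1$,

$$\min_{T<t\le2T}\|\nabla F(\theta^t)\|^2\le\frac CT\Big(1+\sum_{t\le2T}\delta_t^{2m}\Big)+C\delta_T^2.$$

*Proof.* Let $d^t=\theta^{t+1}-\theta^t$ and $\Phi_t=\sum_iw_i\Phi_{i,\delta_t}+\lambda R$. For $t\ge1$, (1) and Lemma 1(a) give

$$\|V^t+\lambda\nabla R(\theta^t)+\rho d^t\|=\|V^t-V^{t-1}\|\le\nu\|d^{t-1}\|+C(\delta_{t-1}-\delta_t).\tag{2}$$

Integrate $\nabla\Phi_t$ from $\theta^t$ to $\theta^{t+1}$. By Lemma 1(a), Lemma 1(b) and (2),

$$\Phi_t(\theta^{t+1})-\Phi_t(\theta^t)\le-\Big(\rho-\frac{\nu+\lambda\mu_r}2\Big)\|d^t\|^2+\nu\|d^{t-1}\|\|d^t\|+C(\delta_t^m+\delta_{t-1}-\delta_t)\|d^t\|.$$

Put $\mathcal L_t=\Phi_t(\theta^t)+(\frac\nu2+\frac{\bar\rho}4)\|d^{t-1}\|^2$. Young's inequality and Lemma 1(c) yield

$$\mathcal L_{t+1}-\mathcal L_t\le-\frac{\bar\rho}4\big(\|d^t\|^2+\|d^{t-1}\|^2\big)+C\big[\delta_t^{2m}+(\delta_{t-1}-\delta_t)^2+(\delta_t^m-\delta_{t+1}^m)\big].\tag{3}$$

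The last two terms in brackets are summable by monotonicity, and $\mathcal L_t$ is bounded below. Hence $\sum_{t\le T}\|d^t\|^2\le C(1+\sum_{t\le T}\delta_t^{2m})$. Moreover, (2) and Lemma 1(a) give

$$\|\nabla F(\theta^t)\|\le\rho\|d^t\|+\nu\|d^{t-1}\|+C\delta_{t-1}.\tag{4}$$

These two bounds prove (ii). In case (i), they give $d^t\to0$ and $\nabla F(\theta^t)\to0$. Finally, $\mathcal L_t$ converges by (3), and $\mathcal L_t-F(\theta^t)\to0$. ∎

### B. Sharpness of the Threshold

The main result is the converse of Theorem 1(i). It is proved in Section V.

**Theorem 2 (Failure beyond the threshold).** Let $k\ge2$, $\lambda\ge0$ and $n=192k+201$. There are constants $B$ and $\rho_*$, depending only on $k$ and $\lambda$, with the following property.

Take any $\alpha>0$, any stencil, any schedule with $\sum_t\delta_t^{2m}=\infty$, and any three penalties with sum $\rho\ge\rho_*$. Then there is an instance on $\mathbb R^n$, with three equally weighted clients and $R(\theta)=\|\theta-\theta_p\|^2$, such that:

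(i) the losses have compact support and satisfy Assumption 2 with all constants at most $B$;

(ii) for all $\theta^0$ near $\theta_p$ and all $y_i^{-1}$ near $0$, the iterates are bounded, have a limit point $\theta^*$ with $\|\nabla F(\theta^*)\|\ge1$, and satisfy

$$\limsup_{t\to\infty}F(\theta^t)-\liminf_{t\to\infty}F(\theta^t)\ge3.$$

Since $B$ does not depend on the penalties, they can be taken large enough to satisfy Assumption 3 and the penalty conditions of [1]. The bounded-variance assumption of [1] also holds: give each client the uniform distribution on one support sample and one query sample. Combining the two theorems gives the exact threshold.

**Corollary 1.** A schedule guarantees that all limit points are stationary, on every instance satisfying Assumptions 1–3, if and only if

$$\sum_t\delta_t^{2\min\{p,k\}}<\infty.$$

Under the smoothness assumptions of [1], the condition is $\sum_t\delta_t^2<\infty$ for the one-sided difference. It is $\sum_t\delta_t^4<\infty$ for the central difference and for every stencil of higher order.

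### C. Communication Complexity

**Theorem 3 (Round complexity).** Let $k=2$ and use the central difference. The bound $\min_{t\le T}\|\nabla F(\theta^t)\|=\mathcal O(T^{-1/2})$ holds on every run satisfying Assumptions 1–3 if and only if $\delta_t=\mathcal O(t^{-1/2})$.

*Proof.* Sufficiency follows from Theorem 1(ii). For necessity, take one client of weight $1$ on $\mathbb R$, with

$$q(\theta)=\theta,\qquad \lambda R(\theta)=(\theta-\tfrac12)^2,\qquad\alpha f''(\theta)=\min\{|\theta|,(4\delta_0-|\theta|)_+\}.$$

Assumptions 1 and 2 hold, and $F'(\theta)=2\theta-\alpha f''(\theta)\ge\theta$ for $\theta\ge0$. Let $\theta^0=1$ and $y^{-1}=0$, and take any $\rho\ge8$. Then (1) reads

$$\theta^{t+1}=\Big(1-\frac2\rho\Big)\theta^t+\frac{2u_t-u_{t-1}}\rho,\qquad u_t=\frac\alpha2\int_{-1}^1f''(\theta^t+\xi\delta_t)\,d\xi\ge0,\qquad u_{-1}=1.$$

If $\theta^t\ge2u_{t-1}/\rho$, then $\theta^{t+1}\ge\theta^t/4+2u_t/\rho$. By induction, both inequalities hold for all $t$.

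If $\theta^t\le\delta_0$, then $u_t\ge\delta_t/2$. Otherwise $\theta^{t+1}\ge\delta_0/4$. In either case $\theta^{t+1}\ge\delta_t/\rho$, so $\min_{t\le T}|F'(\theta^t)|\ge\min\{1,\delta_T/\rho\}$. ∎

In this example the estimator's error at $\theta=0$ equals $\delta_t/2$. The exponent $4$ therefore does not come from a better error bound.

For $\delta_t=(t+1)^{-a}$, the analysis of [1] requires $a>1$. The exact ranges are $a\ge1/2$ for the round complexity and $a>1/4$ for stationarity of limit points.

### D. Role of the Dimension

The classical argument based on Sard's theorem (cf. [13], [14]) shows that Theorem 2 needs $n\ge k$. Sard's theorem [20] states that the critical values of a $C^n$ function on $\mathbb R^n$ have measure zero.

**Proposition 1.** Under Assumptions 1–3, if $k>n$ and $R$ is $C^n$, then $\nabla F(\theta^t)\to0$ on every bounded run, for every schedule.

*Proof.* Here $F$ is $C^n$. Suppose that the bounded sequence $\mathcal L_t$ does not converge, and choose a non-critical value $c$ strictly between its lower and upper limits. Then $\mathcal L_t<c\le\mathcal L_{t+1}$ for infinitely many $t$. Along these rounds, (3) forces $d^t,d^{t-1}\to0$ and $F(\theta^t)\to c$. By (4) and boundedness, $c$ is a critical value, a contradiction. Thus $\mathcal L_t$ converges, and (3) and (4) give the claim. ∎

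## V. Construction of the Hard Instance

Put $\Gamma=16^{k+1}$ and $M=\Gamma^{12}$, and define $d$ by $2^d=2M$. We use the coordinates

$$\theta=(x,z,v,s)\in\mathbb C\times\mathbb R^{4d}\times\mathbb R\times\mathbb C,$$

of total real dimension $4d+5=192k+201$. Here $x$ is the rotor, $z$ is the counter, $v$ moves in a double well, and $s$ is the direction probed by the stencil. We write $\varphi$ for an argument of $x$; its gradient $\nabla\varphi$ does not depend on the branch.

Two parameters are chosen in order. First, $\sigma\in(0,1/100]$ is small, depending only on $k$. We set

$$\rho_*=4\lambda+1/\sigma,\qquad\eta=\frac1{\rho-2\lambda}\le\sigma,\qquad\gamma=\frac{2\lambda}\rho\le\frac12.$$

Second, after Lemma 2, an integer $N_0$ is chosen large, depending on all the data. In this section and in the proofs of its lemmas, constants in $\mathcal O(\cdot)$ depend only on $k$.

### A. The Driving Force

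For $\Theta:\mathbb C\to\mathbb R$, let $\partial_2\Theta$ be its derivative in the imaginary direction. Define

$$Y(\xi)=-\xi\,\partial_2\Theta(\xi)\quad(\xi\in\mathbb R),\qquad\kappa_t=\frac{2\alpha}{3\delta_t}\sum_lc_lY(a_l\delta_t).$$

The number $\kappa_t$ will be the strength of the force on the rotor. For stencils of high order it may change sign.

**Lemma 2.** There is a $C^k$ function $\Theta$ with locally Lipschitz $k$th derivative, vanishing on $\mathbb R$ and with $\nabla\Theta(0)=0$, such that $(\kappa_t)$ is bounded and the following holds. There are disjoint finite intervals of rounds $I_1,I_2,\dots$, in increasing order and possibly empty, and numbers $A_u\in(0,1]$ with $A_{u+1}\le A_u/2$, such that

$$\kappa_t\ge A_u\ \text{ for }t\in I_u,\qquad\sum_u|I_u|A_u^2=\infty.$$

Moreover, either $\sup_t(t+1)^{1/4}|\kappa_t|<\infty$ (the *fast case*) or $\sup_u|I_u|A_u^4=\infty$ (the *slow case*).

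For $N\ge N_0$, let $\omega_N=\Gamma^{-3N_0}$ in the fast case and $\omega_N=\Gamma^{-3N}$ in the slow case. The counter will run through levels $N=N_0,N_0+1,\dots$, and $\omega_N$ damps the force in level $N$. The next lemma assigns to each level an interval long enough to cross it, and an amount of tilt that the force can overcome.

**Lemma 3.** There are a non-decreasing sequence $u(N)$ and numbers $\Delta_N\in[0,\frac1{100}]\cap2^{-N}\mathbb Z$, for $N\ge N_0$, such that $\sum_N\Delta_N=\infty$ and

$$\eta\,|I_{u(N)}|\,A_{u(N)}\,\omega_{N+1}\ge100M^N,\qquad\Delta_NM^{-N}\le\sigma A_{u(N)}\,\omega_{N+1}.\tag{5}$$

### B. The Counter

**Levels.** Let $j_{N_0}=0$ and $j_{N+1}=j_N+M^N+1$. Level $N$ consists of the integers $j_N\le j<j_{N+1}$, where $j$ counts half-turns of the rotor. For $N>N_0$, the *gate* of level $N$ is the angle $g_N=\pi(j_N-\frac12)$.

Define tilts by $P_0=0$ and

$$P_{j+1}=P_j\pm8\Delta_NM^{-N}\quad(j_N\le j<j_{N+1}-1),\qquad P_{j_{N+1}}=P_{j_{N+1}-1}.$$

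The sign is constant within each level. It is positive until $P_{j_N}\ge2$, then negative until $P_{j_N}\le-2$, and so on. Thus $|P_j|\le2.08$. Since $\sum_N\Delta_N=\infty$, the sign changes infinitely often.

**Words.** For $j$ in level $N$, both the fraction $(P_j+4)/8$ and the integer $j-j_N$ can be written with $N$ digits in base $2^d$. Pairing these digits gives a word $\mathsf w_j$ of length $N$ over an alphabet that we identify with $\{-1,1\}^{2d}$. The words $\mathsf w_j$ are distinct. A word $\mathsf w$ with letters $\mathsf w(1),\mathsf w(2),\dots$ is represented by the point

$$\operatorname{code}(\mathsf w)=\sigma\sum_{l=1}^{|\mathsf w|}8^{-l}\,\mathsf w(l)\in\mathbb R^{2d}.$$

Split $z=(z_0,z_1)$ into two registers. As in a master–slave latch, one register holds its value while the other is updated. For $\varphi\ge0$, define $Z(\varphi)=(Z_0(\varphi),Z_1(\varphi))$ by

$$Z_{j\bmod2}(\varphi)=\operatorname{code}(\mathsf w_j)\qquad\text{when }|\varphi-\pi j|\le2\pi/3.$$

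In the gaps, interpolate with a fixed smooth step, and keep $Z_1$ constant on $[0,\pi/3]$. Then $Z$ and its derivatives up to order $k+1$ are $\mathcal O(\sigma)$.

**Profiles.** Fix a smooth even function $\chi$ that equals $1$ on $[0,\pi/3]$ and $0$ on $[2\pi/3,\infty)$. Choose it non-increasing on $[0,\pi]$, with $\chi(\varphi)+\chi(\varphi-\pi)=1$ there, and with $\chi'\le-\frac12$ within distance $0.1$ of $\pi/2$. The *profile* of a function $X$ on words is

$$X(\varphi)=\sum_{j\ge0}\chi(\varphi-\pi j)X(\mathsf w_j).$$

We use four such functions:

- the tilt $P(\mathsf w)$, equal to $8$ times the fraction spelled by the first components of the letters, minus $4$, so that $P(\mathsf w_j)=P_j$;
- the staircase $S(\mathsf w)=\Gamma^{-2|\mathsf w|}$;
- the damping $\omega(\mathsf w)=\omega_{\max\{|\mathsf w|,N_0\}}$;
- the width $\ell(\mathsf w)=16^{-|\mathsf w|}$.

For $N>N_0$ and $\varphi\in[g_N-1,g_{N+1}+1]$, the definitions give

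$$\ell^{k+1}\asymp\Gamma^{-N},\qquad\omega\ge\omega_{N+1},\qquad|P'|+|P''|=\mathcal O(\Delta_NM^{-N}),\qquad|S'|+|S''|=\mathcal O(\Gamma^{-2N}).\tag{6}$$

In addition, $P(\varphi)=P_{j_N}$ within distance $\pi/2$ of $g_N$. We have $S'\le0$ everywhere, and $S'\le-\Gamma^{-2N}$ within distance $0.1$ of $g_N$. These drops of $S$ will stop the rotor from passing backwards through a gate.

Finally, let $e=(|x|-1,\ z-Z(\varphi))$. The *tube* $\mathcal T$ is the set of $(x,z)$ for which $\|e\|\le2\ell(\varphi)$ for some argument $\varphi\ge0$ of $x$.

**Lemma 4.** For large $N_0$, this argument is unique; we call it the *clock*. There are $C^{k+1}$ functions $P,S,\omega,H$ of $(x,z)$, vanishing near $x=0$, such that:

- (a) on $\mathcal T$, the functions $P,S,\omega$ equal their profiles at the clock;
- (b) on $\mathcal T$ we have $H=\mathcal O(\ell^{k+2})$, and $H=\frac12\ell(\varphi)^k\|e\|^2$ when $\varphi\ge2$ and $\|e\|\le\ell(\varphi)$;
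- (c) the $C^{k+1}$ norms of $P$ and $S$ are bounded in terms of $k$ and $\sigma$, and those of $\omega$ and $H$ tend to $0$ as $N_0\to\infty$, uniformly in the $\Delta_N$.

### C. The Losses

Let $U$ be smooth and even, with $U(0)=0$. Let $U'$ equal $0$ on $[0,1]$, $-\frac32$ on $[2,4]$ and $4$ on $[5,\infty)$, and be monotone on $[1,2]$ and on $[4,5]$. Put

$$h(\theta)=H(x,z)+S(x,z)+U(v)-vP(x,z)+\tfrac12|s|^2.$$

Let $\theta_p$ be the point with clock $\pi j_{N_0+1}$ and $e=0$, $v=0$, $s=0$. The clients are labelled $0,+,-$, and their losses are

$$f_0=0,\qquad q_0=3\big(h-\lambda\|\theta-\theta_p\|^2\big),\qquad f_\pm=\omega(x,z)\,\Theta(\pm s/x),\qquad q_\pm=\pm\langle s,x\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the real inner product.

Multiply the query losses by a fixed smooth compactly supported cutoff equal to $1$ on the ball of radius $20$. Do the same for $f_\pm$ with radius $11+11\delta_0\max_l|a_l|$. By Lemma 4(c), all smoothness constants of $f_\pm$ tend to $0$ as $N_0\to\infty$. So Theorem 2(i) holds for large $N_0$, and the cutoffs do not affect any evaluation made from a point with $\|\theta\|\le10$.

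On that ball, let $W_t=-\frac13(V_{+,\delta_t}+V_{-,\delta_t})$. Then

$$G^t:=V^t+\lambda\nabla R(\theta^t)=\nabla h(\theta^t)-W_t(\theta^t).$$

**Lemma 5.** For large $N_0$, the field $W_t$ is $\sigma$-Lipschitz on $\{\|\theta\|\le10\}$, does not depend on $v$, and has zero $v$-component. If $s=0$ and $(x,z)\in\mathcal T$, then $W_t=\kappa_t\,\omega(\varphi)\nabla\varphi$.

### D. The Trajectory

Put $o^t=\eta\big(V^{t-1}+2\lambda(\theta^t-\theta_p)\big)$ and $\bar\theta^t=\theta^t+o^t$. Equation (1) becomes $\theta^{t+1}-\theta^t=(1-\gamma)(o^t-2\eta G^t)$, and therefore

$$\bar\theta^{t+1}=\bar\theta^t-\eta G^t,\qquad o^{t+1}=\gamma o^t+(1-2\gamma)\eta G^t.\tag{7}$$

Bars mark the coordinates of $\bar\theta^t$. Let $\varphi_t$ and $e_t$ be its clock and its value of $e$. Let $b_t$ be the norm of $o^t$ with the $v$-component removed. Define the tracking error, the corrected clock and the torque by

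$$Q_t=\|e_t\|+|\bar s^t|+\tfrac12b_t,\qquad\psi_t=\varphi_t-\tfrac14Q_t,\qquad\tau_t=\kappa_t\omega(\varphi_t)-S'(\varphi_t)+v^tP'(\varphi_t).$$

**Lemma 6.** Let $\sigma$ be small, $N_0$ large, $\theta^0$ near $\theta_p$ and all $y_i^{-1}$ near $0$. Then for every $t$:

- (a) the $(x,z)$-parts of $\theta^t$ and $\bar\theta^t$ lie in $\mathcal T$, with clocks differing by $\mathcal O(\ell(\varphi_t))$; moreover $Q_t\le\ell(\varphi_t)/10$, $|\bar v^t|\le6$ and $|\bar v^t-v^t|\le15\eta$;
- (b) $|\psi_{t+1}-\psi_t|=\mathcal O(\ell(\varphi_t))$, and $\psi_{t+1}-\psi_t\ge\eta\tau_t/2$ whenever $\tau_t\ge0$;
- (c) $\psi_t\ge g_{N_0+1}$, and for each $N>N_0$, $\psi_t\ge g_N$ implies $\psi_{t+1}\ge g_N$.

*Proof of Theorem 2.* Part (i) was shown above, and Lemma 6(a) gives boundedness. The rest follows in three steps.

*1) Every gate is passed.* We show that $\psi_t\ge g_{N+1}$ once the rounds of $I_{u(N)}$ are complete, for every $N>N_0$.

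Fix a value $u$ of the sequence $u(N)$, and let $N',\dots,N''$ be the levels above $N_0$ assigned to it. There are finitely many, by (5). By induction and Lemma 6(c), $\psi_t\ge g_{N'}$ throughout $I_u$.

Suppose $t\in I_u$ and $g_N\le\psi_t<g_{N+1}$ with $N'\le N\le N''$. By (5), (6) and $S'\le0$,

$$\tau_t\ge(1-\mathcal O(\sigma))A_u\omega_{N+1}\ge\tfrac12A_u\omega_{N''+1}.$$

If $\psi_t$ stayed below $g_{N''+1}$, then by Lemma 6(b) and (5) it would advance by at least $25M^{N''}$ during $I_u$. This is impossible, since $g_{N''+1}\le7M^{N''}$.

Hence $\psi_t\to\infty$. Consequently $\ell(\varphi_t)$, $Q_t$ and $\psi_{t+1}-\psi_t$ all tend to $0$.

*2) The coordinate $v$ keeps changing wells.* Write $P^t=P(x^t,z^t)$. By (7),

$$\bar v^{t+1}=\bar v^t+\eta\big(P^t-U'(v^t)\big),\qquad|\bar v^{t+1}-\bar v^t|\le0.07,\qquad|\bar v^t-v^t|\le0.15.$$

The shape of $U$ gives the usual hysteresis of a tilted double well:

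- If $P^t\ge2$ and $\bar v^t\le3.5$, then $\bar v^{t+1}\ge\bar v^t+\eta/2$.
- If $\bar v^t\ge3>\bar v^{t+1}$, then $P^t<-3/2$.

The mirror statements also hold.

Let $t_N$ be the first round with $\psi_t\ge g_N$. For large $N$, we have $P^t=P_{j_N}$ at $t_N$ and during the preceding $\lceil20/\eta\rceil$ rounds, because the steps of the clock tend to zero.

Take a large level $N$ at which the tilt starts to decrease, and let $N'$ be the next level at which it starts to increase. Then $P_{j_N}\ge2$ and $P_{j_{N'}}\le-2$. It follows that $\bar v^{t_N}\ge3$ and $\bar v^{t_{N'}}\le-3$.

*3) The crossings are far from stationary.* By Lemma 6(c), between two successive times $t_L$ and $t_{L+1}$ the value $P^t$ lies between $P_{j_L}$ and $P_{j_{L+1}}$. These differ by at most $0.08$. Hence

$$P^{t'}\le P^t+0.08\qquad\text{for }t_N\le t\le t'\le t_{N'}.$$

At some round $t$ in this interval, $\bar v$ leaves $[3,\infty)$, so $P^t<-3/2$. At a later round $t'\le t_{N'}$ we have $|\bar v^{t'}|\le0.07$. There $|v^{t'}|\le1/4$ and $P^{t'}<-1$.

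On the ball, $F=h+\frac13(F_++F_-)$, and $F_\pm$ do not depend on $v$. Therefore

$$\partial_vF(\theta^{t'})=-P^{t'}>1.$$

There are infinitely many such rounds, so they yield a limit point with $\|\nabla F(\theta^*)\|\ge1$.

Finally, $F_\pm$ vanish at $s=0$, and $s^t$, $H$ and $S$ tend to zero along the run. Thus $F(\theta^t)=U(v^t)-v^tP^t+o(1)$. At the rounds $t'$ this is at least $-0.52-o(1)$. At the rounds $t_N$ above, $v^t\in[2.85,6.15]$ and $P^t\ge2$. Since $U(v)\le4(v-4)_+$ for $v\ge0$, the value there is at most $-3.7+o(1)$. ∎

## VI. Conclusion

Under the assumptions of AugFL, fourth-power summability of the radii is exactly what guarantees stationary limit points. A stencil of higher order relaxes this condition only if the losses are also smoother, and the faster decay $\mathcal O(t^{-1/2})$ is exactly what preserves the round complexity.

These are worst-case results for full-batch gradients, exact arithmetic and monotone schedules. The hard instance depends on the schedule and the penalty, and it uses different support and query losses. We have not optimized its dimension. The smallest dimension in which failure can occur for a given $k$ remains open.

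## Appendix

### Proof of Lemma 1

Drop the index $i$. The map $r(\cdot)$ is $C^1$, with $\|r\|\le\beta$ and $\|Dr\|\le\mu(1+\alpha\mu)$. For independent variables $\theta$ and $\|r\|\le\beta$, put

$$J_\delta(\theta,r)=\frac1\delta\sum_lc_l\nabla f(\theta+a_l\delta r)=\sum_lc_la_l\int_0^1\nabla^2f(\theta+\xi a_l\delta r)\,r\,d\xi.$$

The integral form extends to $\delta=0$, where it equals $\nabla^2f(\theta)r$. It is $\Lambda\beta\zeta$-Lipschitz in $\theta$ and uniformly Lipschitz in $\delta$. The Jacobian in $r$ is $\sum_lc_la_l\nabla^2f(\theta+a_l\delta r)$, of norm at most $\Lambda\mu$. Since $V_\delta(\theta)=r(\theta)-\alpha J_\delta(\theta,r(\theta))$, part (a) follows.

Next let $E_\delta(\theta,r)=\delta^{-1}\sum_lc_lf(\theta+a_l\delta r)-\langle\nabla f(\theta),r\rangle$. Then

$$\nabla_\theta E_\delta=J_\delta-\nabla^2f(\theta)r,\qquad\nabla_rE_\delta=\sum_lc_la_l\nabla f(\theta+a_l\delta r)-\nabla f(\theta).$$

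Expand $\nabla f$ at $\theta$ to degree $m-1$. The constant term in $\nabla_rE_\delta$ cancels. The term of degree $j$, for $1\le j\le m-1$, carries the factor $\sum_lc_la_l^{j+1}=0$. Since $\nabla^mf$ is Lipschitz, $\|\nabla_rE_\delta\|\le C\delta^m$.

Applying the chain rule to $\Phi_\delta(\theta)=F_i(\theta)-\alpha E_\delta(\theta,r(\theta))$ gives

$$\nabla\Phi_\delta=V_\delta-\alpha\,(Dr)^\top\nabla_rE_\delta,$$

which proves (b).

Since $E_\delta(\theta,0)=0$, we also have $|E_\delta|\le C\delta^m$. Hence

$$|\partial_\delta E_\delta|=\frac{|\langle\nabla_rE_\delta,r\rangle-E_\delta|}{\delta}\le C\delta^{m-1}.$$

Integrating in $\delta$ proves (c). ∎

### Proof of Lemma 2

We first find $\vartheta\in(0,1)$ and an integer $L$ with $\vartheta^L\le\frac12$ that have the following property. For $j\ge0$, let $\mathcal C_j=\{t:\vartheta^{j+1}<\delta_t\le\vartheta^j\}$. For every residue class $\mathcal J$ of nonnegative integers modulo $L$, there is an admissible $\Theta$ with

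$$|\kappa_t|\le C\delta_t^m\ \text{ for all }t,\qquad\kappa_t\ge\delta_t^m\ \text{ for }t\in\mathcal C_j,\ j\in\mathcal J.\tag{8}$$

*Case $p\le k$.* Take $\vartheta=\frac12$, $L=1$ and

$$\Theta(\xi)=-\frac{3\,(\operatorname{Re}\xi)^p\operatorname{Im}\xi}{2\alpha\sum_lc_la_l^{p+1}}.$$

Then $\kappa_t=\delta_t^p$.

*Case $p>k$.* Choose a nonzero node, say $a_1$. Let $Y_0$ be smooth, equal to $1/c_1$ near $a_1$, and supported in a compact interval that contains neither $0$ nor another node. The function $\Psi(\xi)=\sum_lc_lY_0(a_l\xi)$ on $(0,\infty)$ has compact support and equals $1$ near $1$. Choose $\vartheta$ with $\Psi=1$ on $[\vartheta,1]$. Choose $L$ so large that $\vartheta^L\le\frac12$ and the dilates of $\operatorname{supp}\Psi$ by powers of $\vartheta^L$ are disjoint.

Let $\Xi$ be smooth and compactly supported, with $\Xi(0)=0$ and $\Xi'(0)=1$. Put

$$\Theta_0(\xi)=-\frac{Y_0(\operatorname{Re}\xi)\,\Xi(\operatorname{Im}\xi)}{\operatorname{Re}\xi},\qquad\Theta(\xi)=\frac3{2\alpha}\sum_{j\in\mathcal J}\vartheta^{j(k+1)}\Theta_0(\xi/\vartheta^j).$$

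The support of $\Theta_0$ is compact and avoids $0$, so the summands have bounded overlap. Off the origin, derivatives of $\Theta$ of order $l\le k+1$ are therefore at most $C|\xi|^{k+1-l}$. This gives the required regularity. Moreover,

$$\kappa_t=\delta_t^{-1}\sum_{j\in\mathcal J}\vartheta^{j(k+1)}\Psi(\delta_t/\vartheta^j),$$

with at most one nonzero term. This proves (8).

*Choice of the class.* By hypothesis, $\sum_j|\mathcal C_j|\vartheta^{2mj}=\infty$.

If $|\mathcal C_j|\vartheta^{4mj}$ is unbounded, choose a class on which it is unbounded. The series diverges on that class too, and we obtain the slow case.

Otherwise choose any class on which the series diverges. Every $t\in\mathcal C_j$, for any $j$, then satisfies $t+1\le C\vartheta^{-4mj}$. Hence $\delta_t^m\le C(t+1)^{-1/4}$, and we obtain the fast case.

In both cases, let the $I_u$ enumerate the $\mathcal C_j$ with $j\in\mathcal J$, and let $A_u=\vartheta^{m(j+1)}$. ∎

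### Proof of Lemma 3

Let $X_N=100M^N/(\eta\omega_{N+1})$, an increasing geometric sequence. The numbers $|I_u|A_u$ are unbounded, because $\sum_uA_u<\infty$ and $\sum_u|I_u|A_u^2=\infty$. Let $u(N)$ be the least $u$ with $|I_u|A_u\ge X_N$, and put

$$\bar\Delta_N=\sigma M^NA_{u(N)}\omega_{N+1}.$$

It suffices to show that $\sum_N\bar\Delta_N=\infty$. We then obtain $\Delta_N$ by rounding $\min\{\bar\Delta_N,\frac1{100}\}$ down to a multiple of $2^{-N}$.

Let $\mathcal U_N=\{u:X_N\le|I_u|A_u<X_{N+1}\}$. Each of its elements is at least $u(N)$. Below, $c$ and $C$ are positive constants independent of $N$ and $u$.

In the fast case $\omega_N$ is constant, so

$$\sum_{u\in\mathcal U_N}|I_u|A_u^2\le2X_{N+1}A_{u(N)}\le C\bar\Delta_N.$$

The indices in no $\mathcal U_N$ contribute at most $2X_{N_0}$ to $\sum_u|I_u|A_u^2$. Hence $\sum_N\bar\Delta_N=\infty$.

In the slow case, $X_N$ is proportional to $\Gamma^{15N}$ and $M^N\omega_{N+1}$ is proportional to $\Gamma^{9N}$. For $u\in\mathcal U_N$, this gives

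$$\bar\Delta_N\ge c\,(|I_u|A_u)^{3/5}A_u\ge c\,(|I_u|A_u^4)^{3/5}.$$

Every $u$ with $|I_u|A_u^4\ge X_{N_0}$ lies in some $\mathcal U_N$. So $\bar\Delta_N$ is unbounded. ∎

### Proof of Lemma 4

*Separation.* Suppose that two distinct words have a longest common prefix of length $L$. Summing the geometric tails shows that their codes are at sup-distance at least $\frac67\sigma8^{-L-1}$. If neither word is a prefix of the other, the distance is at least twice this. In particular, the balls $\mathcal B_{\mathsf w}$ of radius $\sigma8^{-|\mathsf w|}/100$ around the codes are pairwise disjoint.

Let $\|e\|\le2\ell(\varphi)$ and $|\varphi-\pi j|\le2\pi/3$. Since $\ell(\varphi)\le16^{1-|\mathsf w_j|}$, for large $N_0$ we have

$$z_{j\bmod2}\in\mathcal B_{\mathsf w_j}.\tag{9}$$

Changing $\varphi$ by a nonzero multiple of $2\pi$ changes $j$ but not its parity. By (9) and disjointness, the clock is unique.

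*Reading a word.* Fix a smooth function on $\mathbb R^{2d}$ that equals $1$ on $[-\frac14,\frac14]^{2d}$ and is supported in $[-\frac12,\frac12]^{2d}$. Let $\Xi_{\mathsf w}$ be its copy centered at $\operatorname{code}(\mathsf w)$, at scale $\sigma8^{-|\mathsf w|}$. Copies for words of equal length have disjoint supports.

On $\mathcal B_{\mathsf w'}$ we have $\Xi_{\mathsf w}=1$ if $\mathsf w$ is a prefix of $\mathsf w'$, because $\frac17+\frac1{100}<\frac14$. Otherwise $\Xi_{\mathsf w}=0$ there, because $\frac67-\frac8{100}>\frac12$.

Write $\mathsf w^-$ for $\mathsf w$ without its last letter. For $X\in\{P,S,\omega\}$, define

$$\hat X=X(\emptyset)+\sum_{\mathsf w\ne\emptyset}\big(X(\mathsf w)-X(\mathsf w^-)\big)\Xi_{\mathsf w}.$$

The sum telescopes to $X(\mathsf w')$ on $\mathcal B_{\mathsf w'}$. Its $C^{k+1}$ norm is at most a constant depending on $k$ and $\sigma$, times

$$|X(\emptyset)|+\sum_{N\ge1}8^{(k+1)N}\max_{|\mathsf w|=N}|X(\mathsf w)-X(\mathsf w^-)|.$$

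The increments are at most $8\cdot2^{-d(N-1)}$ for $P$ and $\Gamma^{-2(N-1)}$ for $S$, so this series converges. For $\omega$ they vanish when $N\le N_0$ and are at most $\Gamma^{-3(N-1)}$ afterwards, so the whole expression tends to $0$ as $N_0\to\infty$.

For $\iota=0,1$, let $\chi_\iota(x)$ be $\sum_{j\in\iota+2\mathbb Z}\chi(\arg x-\pi j)$, multiplied by a smooth radial cutoff that equals $1$ for $|x|\in[\frac12,2]$ and is supported in an annulus. Define

$$X(x,z)=\chi_0(x)\hat X(z_0)+\chi_1(x)\hat X(z_1).$$

Part (a) follows from (9).

*Confinement.* Let $\Xi$ be smooth, equal to $\frac12\|\cdot\|^2$ on the unit ball, and supported in the open ball of radius $2$. On $\mathcal T$, let $H$ be $\ell(\varphi)^{k+2}\,\Xi(e/\ell(\varphi))$, multiplied by a smooth step in $\varphi$ that rises from $0$ to $1$ on $[1,2]$. Let $H=0$ off $\mathcal T$. This gives (b).

The derivatives of $\ell$ are $\mathcal O(\ell)$, and those of $\varphi$ and $e$ are $\mathcal O(1)$. Hence each piece $\chi(\varphi-\pi j)H$ is smooth and compactly supported, with $C^{k+1}$ norm $\mathcal O(16^{-|\mathsf w_j|})$. At most two pieces overlap at any point. Their sum therefore converges in $C^{k+1}$ and has norm $\mathcal O(16^{-N_0})$. ∎

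### Proof of Lemma 5

Let $\Pi(x,z,v,s)=(s,0,0,x)$. Then $r_\pm=\pm\Pi(\theta-\alpha\nabla f_\pm)$, and so

$$r_++r_-=-\alpha\Pi(\nabla f_+-\nabla f_-).$$

The smoothness constants of $f_\pm$ tend to zero as $N_0\to\infty$. Hence so does the Lipschitz constant of $r_++r_-$. By the bounds on $J_\delta$ in the proof of Lemma 1, the same holds for the two stencil terms, uniformly in $t$. None of these expressions involves $v$.

At $s=0$ we have $\nabla f_\pm=0$, so $r_\pm=(0,0,0,\pm x)$. The stencil thus evaluates $\nabla f_\pm$ at points with the same $(x,z)$ and with $\xi=\pm s/x=a_l\delta_t$ real.

At such a point, $\Theta$ and its derivative along the real axis vanish. Varying $x$ gives $d\xi=-\xi\,dx/x$, whose imaginary part is $-\xi\,d\varphi$. Therefore

$$\nabla_{x,z}f_\pm=\omega\,Y(a_l\delta_t)\nabla\varphi.$$

The reflection $s\mapsto-s$ exchanges the two clients, so their $s$-components cancel. Summing over $l$ gives $W_t=\kappa_t\omega\nabla\varphi$. ∎

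### Proof of Lemma 6

We prove by induction that (a) holds and that $g_{N_0+1}\le\psi_t\le\pi j_{N_0+1}+t+1$. Parts (b) and (c) are obtained along the way. For $\theta^0=\theta_p$ and $y_i^{-1}=0$ we have $o^0=0$ and $Q_0=0$. Hence the hypotheses hold at $t=0$ in a neighborhood of this initialization.

Assume them at round $t$, and write $\ell=\ell(\varphi_t)$ and $K=\ell^k$. The bound $Q_t\le\ell/10$ implies that the $(x,z)$-segment between $\bar\theta^t$ and $\theta^t$ lies in $\mathcal T$, and that the clock varies by $\mathcal O(\ell)$ along it. So only the numerical bounds in (a) need to be propagated. Both points lie in the ball of radius $10$.

*1) Torque.* Let $\varphi_t\in[g_N-1,g_{N+1}]$ with $N>N_0$. We claim that

$$|\kappa_t|\,\omega(\varphi_t)\le C\,\Gamma^{-3N},$$

with $C$ independent of $N_0$, $N$ and $t$. In the slow case, and also when $N=N_0+1$, this follows from the boundedness of $\kappa_t$. In the fast case with $N\ge N_0+2$, the upper bound on $\psi_t$ gives $t\ge M^{N-1}$. Hence $|\kappa_t|\le CM^{-(N-1)/4}=C\Gamma^{-3(N-1)}$, as claimed.

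Combine this with (6) and the drop of $S$ at the gates. For large $N_0$, we get

$$|\tau_t|\le K\ell/50,\qquad\tau_t\ge0\ \text{ if }|\varphi_t-g_N|\le0.1.\tag{10}$$

*2) One step.* Put

$$D=\eta\big(K\|e_t\|+|\bar s^t|\big)+b_t,\qquad E=D+\eta|\tau_t|.$$

Then $D\ge\eta KQ_t$ and $E=\mathcal O(\ell)$. In particular, $E\le\sigma$ for large $N_0$.

Let $\hat e=\big((|x|-1)x/|x|,\ z-Z(\varphi)\big)$, evaluated at $\bar\theta^t$. By Lemma 4(b) and $Z'=\mathcal O(\sigma)$, we have $\nabla H=K\hat e+\mathcal O(\sigma K\|e_t\|)$ there.

Along the segment between $\bar\theta^t$ and $\theta^t$, the fields $\nabla H$, $\nabla S$, $\nabla P$ and $W_t$ are $\sigma$-Lipschitz for large $N_0$. This follows from (6) and Lemmas 4 and 5. Using Lemma 5 at $s=0$, together with $\eta\le\sigma$, we obtain

$$\eta G^t_{x,z}=\eta K\hat e-\eta\tau_t\nabla\varphi+\mathcal O(\sigma E),\qquad\eta G^t_s=\eta\bar s^t+\mathcal O(\sigma E).$$

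The derivative of $(\varphi,e)$ in the direction $\hat e$ is $(0,e_t)$. In the direction $\nabla\varphi$ it is $(1,0)+\mathcal O(\sigma)$. The second derivatives of $(\varphi,e)$ are $\mathcal O(1)$. Continuing the argument $\varphi$ along the step, we deduce from (7) that

$$\begin{aligned}
\varphi_{t+1}&=\varphi_t+\eta\tau_t+\mathcal O(\sigma E),\\
e_{t+1}&=(1-\eta K)e_t+\mathcal O(\sigma E),\\
\bar s^{t+1}&=(1-\eta)\bar s^t+\mathcal O(\sigma E),\\
b_{t+1}&\le\tfrac12b_t+\eta\big(K\|e_t\|+|\bar s^t|+|\tau_t|\big)+\mathcal O(\sigma E).
\end{aligned}\tag{11}$$

*3) Confinement.* By (11),

$$Q_{t+1}-Q_t\le-\tfrac14D+\tfrac12\eta|\tau_t|+\mathcal O(\sigma E).$$

Also $|\ell(\varphi_{t+1})-\ell|=\mathcal O(\sigma E)$, since $|\ell'|\le\sigma$ for large $N_0$. For small $\sigma$, it follows that

$$Q_{t+1}-Q_t+|\ell(\varphi_{t+1})-\ell|\le-\tfrac15D+\eta|\tau_t|.\tag{12}$$

Using $D\ge\eta KQ_t$ and (10), we conclude that

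$$Q_{t+1}-\frac{\ell(\varphi_{t+1})}{10}\le\Big(1-\frac{\eta K}5\Big)\Big(Q_t-\frac\ell{10}\Big)+\eta\Big(|\tau_t|-\frac{K\ell}{50}\Big)\le0.$$

*4) Clock and gates.* By (11) and (12), for small $\sigma$,

$$\psi_{t+1}-\psi_t\ge\eta\tau_t-\tfrac14\eta|\tau_t|+\tfrac1{20}D-\mathcal O(\sigma E)\ge\eta\tau_t-\tfrac12\eta|\tau_t|.$$

We also have $|\psi_{t+1}-\psi_t|=\mathcal O(\ell)$, which is at most $0.05$ for large $N_0$. This proves (b) and the upper bound on $\psi_{t+1}$.

Suppose $\psi_t\ge g_N$. If $\psi_t\ge g_N+0.05$, one step cannot bring it below $g_N$. Otherwise $|\varphi_t-g_N|\le0.1$, so $\tau_t\ge0$ by (10), and $\psi_{t+1}\ge\psi_t$. This proves (c).

*5) The coordinate $v$.* We have $G_v^t=U'(v^t)-P(x^t,z^t)$, so $|G_v^t|\le7$. By (7), the $v$-component of $o^{t+1}$ has size at most $\frac{15}2\eta+7\eta\le15\eta$.

The step of $\bar v$ has size at most $0.07$. If $|\bar v^t|\ge5.5$, then $|v^t|\ge5$ and this step points toward zero. Hence $|\bar v^{t+1}|\le6$, which closes the induction. ∎
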